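\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\title[Annealed Langevin Dynamics with Multiplicative Noise Conditioning]{Annealed Langevin Dynamics with Multiplicative Noise Conditioning:\\ Total Variation Guarantees without Low Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathsf L}
\newcommand{\M}{\mathcal M}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\mud}{\mu_{\mathrm{data}}}
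\newcommand{\Rtot}{\mathcal R_{\mathrm{tot}}}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
Song and Ermon (2020) generate samples by annealed Langevin dynamics with a score model of the form $s_\theta(x)/\sigma$. Such a model cannot represent the score, and the law of the resulting samples has not been understood. We prove that the continuous-time sampler, stopped at a slightly randomized time, reproduces the smoothed data distribution in total variation whenever the noise level can be inferred accurately from one noisy sample. We assume neither low intrinsic dimension nor smoothness nor mixing of the data, and the network error enters only through the excess training loss. In particular, the optimal model samples every distribution on $\{-1,1\}^d$ with total variation error $\tilde O(d^{-1/4})$. This holds at a cooling rate independent of $d$, at which the same algorithm with the true score fails for Gaussian data. For bounded data we prove a converse: the sampler follows the noisy data distributions with polynomially small error if and only if the noise level can be inferred with polynomially small risk.
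\end{abstract}

\maketitle

\section{Introduction}
A score-based model learns the scores of Gaussian perturbations of a data distribution $\mud$ and inserts them into a sampling process \cite{SE19, SSKKEP}. Song and Ermon \cite{SE20} scaled this method to large images by combining annealed Langevin dynamics with the model $s_\theta(x)/\sigma$, in which the network never sees the noise level $\sigma$. Kim \cite{Kim} computed the optimal model of the form $s_\theta(x)/\sigma^\alpha$ and pointed out that it is not the score, so the usual justification of the sampler does not apply. As a first step, \cite{Kim} deleted the Brownian motion from the sampler and proved that the remaining flow approaches the critical points of a smoothed data density. In this paper we keep the Brownian motion and determine the law of the samples.

The prevailing explanation for the success of networks without a noise input is that the noise level can be read off from the noisy sample \cite{SJZH, KPCS, SDM}. The closest rigorous result is due to Kadkhodaie, Pooladian, Chewi and Simoncelli \cite{KPCS}. They treat blind denoisers, which correspond to $\alpha=2$, for data of intrinsic dimension $k$. Their Girsanov argument bounds the Kullback--Leibler error by a multiple of $k^3/d+k^5/d^2$, and so it requires $d\gg k^3$. Shen \cite{Shen} showed that the noise level is estimable for much larger classes of data, including full-dimensional ones, but derived neither upper nor lower bounds for sampling. Exact time-homogeneous samplers are known for specially designed fields and singular targets \cite{XLTJ, BTM, Chr}; these constructions do not cover the model of \cite{SE20}. Guarantees for annealed Langevin dynamics such as \cite{LLT, GTC} assume accurate scores and slow annealing.

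We show that identifiability of the noise level is sufficient by itself, and that it is also necessary in a precise sense. To our knowledge, this is the first guarantee for the law produced by annealed Langevin dynamics with the model of \cite{SE20}. The difficulty is that the score has size $\sqrt d/\sigma$, while the relative uncertainty in $\sigma$ is at best of order $d^{-1/2}$. The drift error is therefore not small, and a comparison of path measures is inconclusive. We use instead that this error points along an almost divergence-free field, and we show that its effect nearly cancels in the occupation measure of the sampler.

In Section \ref{sec-2} we recall the optimal model, quantify identifiability, and verify it for three classes of data. In Section \ref{sec-3} we show that, under multiplicative conditioning, annealed Langevin dynamics is a time change of a reverse-time diffusion.

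Section \ref{sec-4} contains the main results. Theorem \ref{main} bounds the total variation error by $\sqrt\delta+\mathcal E$ up to logarithms, where $\delta$ is the relative uncertainty of the noise level and $\mathcal E^2$ is the excess training loss. It covers all distributions on the sphere of radius $\sqrt d$, whatever their entropy, and all data with $k\le d/\operatorname{polylog}$. Theorem \ref{converse} is the converse. Proposition \ref{truescore} shows that the multiplicative model can succeed where the true score, used in the same algorithm, fails. Complete proofs of the two theorems are in the appendix.

\section{Training the model}\label{sec-2}
This section describes the optimal model through the posterior distribution of the noise level, and then measures how concentrated that posterior is.

\subsection{Optimal model}
Let $Y\sim\mud$ have a finite second moment, and let $Z\sim N(0,I_d)$ be independent of $Y$. We index noise levels by their variance and write $p_v$ for the density of $Y+\sqrt vZ$. For the training range $[\sigma_\varepsilon,\sigma_T]$ and an exponent $\alpha>0$, put
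\[
v_-=\sigma_\varepsilon^2,\quad v_+=\sigma_T^2,\quad p_\pm=p_{v_\pm},\quad \beta=\frac\alpha2,\quad \Lambda=\log\frac{v_+}{v_-},\quad \LL=\Lambda+\log d .
\]
We assume $\Lambda\ge2$ throughout. Unless stated otherwise, integrals in $v$ are over $[v_-,v_+]$, and integrals without a differential are over $x\in\R^d$. With the likelihood weighting used in \cite{Kim}, the population training loss is, up to an additive constant,
\begin{equation}\label{loss}
\iint\big|v^{-\beta}s_\theta(x)-\nabla\log p_v(x)\big|^2p_v(x)\,dx\,dv .
\end{equation}
The case $\alpha=1$ is the continuous form of the loss in \cite{SE20}. Define
\[
G(x)=\int p_v(x)\,dv,\qquad \pi_x(dv)=\frac{p_v(x)\,dv}{G(x)},\qquad u_j(x)=\int v^{-j}\pi_x(dv),\qquad \hat v=\Big(\frac{u_\beta}{u_{2\beta}}\Big)^{1/\beta}.
\]
Thus $\pi_x$ is the posterior of the noise variance under a uniform prior, and $\hat v(x)\in[v_-,v_+]$ is an estimate of that variance. Completing the square as in \cite[Proposition 2.1]{Kim}, we see that \eqref{loss} exceeds its minimum by
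\begin{equation}\label{sstar}
\mathcal E^2:=\int|s_\theta-s_*|^2u_{2\beta}G,\qquad\text{where}\quad
s_*=\frac{\nabla(u_\beta G)}{u_{2\beta}G}=\hat v^\beta\big(\nabla\log G+\nabla\log u_\beta\big).
\end{equation}
The heat equation $2\partial_vp_v=\Delta p_v$ gives
\begin{equation}\label{poisson}
\Delta G=2(p_+-p_-).
\end{equation}
Flux balances of this kind are the basis of Poisson flows and Beckmann transport \cite{XLTJ, BTM}.

\subsection{Identifiability of the noise level}
\begin{definition}
Let $q=4\alpha+6$ and $\Theta(z)=z^q+z^{-q}-2$. The posterior risk at level $v$ and the total risk are
\[
\mathcal R(v)=\iint\Theta(v'/v)\,\pi_x(dv')\,p_v(x)\,dx,\qquad \Rtot=\int\mathcal R(v)\frac{dv}v .
\]
\end{definition}
Since $\Theta(z)$ is comparable to $(z-1)^2$ near $z=1$, the quantity $\mathcal R(v)$ is a relative mean squared error. The next proposition collects sufficient conditions in the form we need. Estimates related to (a) and (c), with a sharper dependence on $k$, appear in \cite{KPCS, Shen}.

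\begin{proposition}\label{examples}
There is $C=C(\alpha)$ such that $\sup_v\mathcal R(v)\le C\varsigma^2$ whenever $0<\varsigma\le1/C$ and one of the following holds.
\begin{enumerate}[(a)]
\item $\PP\big(\big||Y|^2/d-1\big|>\varsigma\sigma_\varepsilon^2\big)\le e^{-(2q+4)\LL}$, and $\varsigma\ge(1+\sigma_\varepsilon^{-1})\sqrt{\LL/d}$.
\item $\mud$ is supported in an affine subspace of codimension $D$, and $\varsigma\ge\sqrt{\LL/D}$.
\item The support of $\mud$ is covered by $e^k$ balls of radius $\varsigma\sigma_\varepsilon\sqrt d$, and $\varsigma\ge\sqrt{(k+\LL)/d}$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case a squared distance estimates $v$, and a change of measure transfers its accuracy to the posterior. See Appendix \ref{proofexamples}.
\end{proof}

\section{Derivation of the sampling process}\label{sec-3}
We first state the algorithm in continuous time, and then rewrite it in a form that displays the noise level it actually follows.

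\subsection{Annealed Langevin dynamics}
The algorithm of \cite{SE20} uses a geometric ladder $\sigma_k=\sigma_0\varrho^k$ with $0<\varrho<1$, and takes the same number of steps, of size proportional to $\sigma_k^2$, at each level. Its continuous form \cite{Kim} therefore runs
\begin{equation}\label{ALD}
d\tilde X_t=\sigma_k^{-\alpha}s_\theta(\tilde X_t)\,dt+\sqrt2\,d\tilde B_t
\end{equation}
for a time $\tau\sigma_k^2$, successively for $k=0,1,2,\dots$. We call
\[
c=\frac{1-\varrho^2}{2\tau}
\]
the \emph{cooling rate}. The ladder recommended in \cite{SE20} has $1-\varrho$ of order $d^{-1/2}$.

\subsection{Reverse-time form}
For $\lambda>0$ and a bounded measurable function $m$, consider
\begin{equation}\label{SDE}
dX_t=\frac{1+\lambda}2\,m(t)\,v_t^{-\beta}s_\theta(X_t)\,dt+\sqrt\lambda\,dB_t,\qquad v_t=v_+-t,\quad 0\le t\le t_*:=v_+-v_- .
\end{equation}
For $m\equiv1$ this is the usual family of reverse-time equations \cite{KAAL}, with the multiplicative model in place of the score. The value $\lambda=1$ gives the reverse SDE of \cite{SSKKEP}. For $\alpha=2$ it is, after a time change, the sampler of \cite{KPCS} with their geometric schedule and the training prior $\sigma^{-3}d\sigma$.

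\begin{proposition}\label{timechange}
Suppose that $c=\lambda^{-1}(1+1/\lambda)^{-1/\beta}$ and $\sigma_0^2=c\lambda v_+$. Then $X_t=\tilde X_{\lambda t/2}$ solves \eqref{SDE} with $\varrho^\alpha\le m\le1$.
\end{proposition}
\begin{proof}
In the new time, level $k$ lasts $2\tau\sigma_k^2/\lambda=v_+\varrho^{2k}(1-\varrho^2)$. It is therefore in use while $v_+\varrho^{2k+2}<v_t\le v_+\varrho^{2k}$. The noise term is $\sqrt\lambda\,dB_t$, and the drift $\frac\lambda2\sigma_k^{-\alpha}s_\theta$ is that of \eqref{SDE} with $m(t)=(v_t/(v_+\varrho^{2k}))^\beta$.
\end{proof}

The level $v_t$ exceeds the label $\sigma_k^2$ by an almost constant factor. A multiplicative model is unaffected by this mismatch, because a wrong label only rescales its output. For $\alpha=2$, the idea that the sampler follows such an implicit schedule is due to \cite{KPCS}.

\section{Behavior of the sampling process}\label{sec-4}
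Let $\nu_v$ be the law of $X_{v_+-v}$. We compare $\nu_v$ with $p_v$ after a local average over the noise level.

\begin{definition}
The tracking error of the sampler is
\[
\Err=\sup_\phi\bigg\|\int\phi(\log v)\,(\nu_v-p_v\,dx)\,\frac{dv}v\bigg\|,
\]
where $\phi$ ranges over the $1$-Lipschitz functions $\R\to[0,1]$, and $\|\cdot\|$ is the total variation norm of a signed measure. For probability measures we write $\TV(\nu,\nu')=\frac12\|\nu-\nu'\|$.
\end{definition}
The average involves no smoothing in $x$. It amounts to drawing the stopping time at random, as is common for non-log-concave Langevin sampling \cite{BCESZ}.

\subsection{Identifiability is sufficient}
\begin{assumption}\label{A1}
We have $\alpha>0$, $\lambda>0$ and $(1+\lambda)\alpha\ge2$. The network $s_\theta$ is locally Lipschitz and grows at most linearly.
\end{assumption}
For $\alpha=1$ the condition reads $\lambda\ge1$. Since then $c=\lambda/(1+\lambda)^2$, Proposition \ref{timechange} covers every cooling rate $0<c\le1/4$. The Lipschitz and growth constants of $s_\theta$ do not enter any bound.

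\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, let $X$ solve \eqref{SDE}, and set
\begin{align*}
\delta&=\max\Big\{d^{-1/2},\ \sup|m-1|,\ \mathcal R(v_+)^{1/2},\ (\Rtot/\Lambda)^{1/2}\Big\},\\
\eta&=\LL^3\sqrt\delta+\LL\,\mathcal E+\LL\,\TV(\operatorname{Law}X_0,p_+).
\end{align*}
There is a constant $C$, depending only on $\alpha$ and $\lambda$, such that the following hold.
\begin{enumerate}[(i)]
\item $\Err\le C\eta$.
\item Let $S$ be independent of everything else, with $\log(S/v_-)$ having density $2(1-s)$ on $[0,1]$. Then
\[
\TV\big(\operatorname{Law}(X_{v_+-S}),\ \operatorname{Law}(Y+\sqrt SZ)\big)\le C\eta .
\]
\item At the deterministic time $t'=v_+-ev_-$, the sample $X_{t'}$ can be coupled with $Y\sim\mud$ so that
\[
\PP\big(|X_{t'}-Y|>C\sigma_\varepsilon\sqrt d\,\big)\le C\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We outline the argument, which is given in full in Appendix \ref{proofmain}. An exact identity bounds the gradient of $\hat v$ by the posterior risk. We restrict the process to a thin tube in which $\hat v(X_t)\approx v_t$; the condition $(1+\lambda)\alpha\ge2$ prevents the drift from pushing it out, to first order. We then integrate the Fokker--Planck equation in time, with a weight $\gamma$ that is exactly the coefficient of the large field $\nabla G$. The resulting density $H$, taken relative to $G$, satisfies a small perturbation of
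\[
\Div(H\nabla G-\lambda G\nabla H)=2(p_+-p_-),
\]
apart from the sink at the final level. By \eqref{poisson}, $H\equiv1$ solves this equation. An energy estimate on the set $\{H<1\}$ shows that $H$ is rarely much smaller than $1$, and conservation of mass finishes the proof.
\end{proof}

If $X_0\sim N(0,v_+I)$, Pinsker's inequality gives $\TV(\operatorname{Law}X_0,p_+)\le(\E|Y|^2)^{1/2}/(2\sigma_T)$. Take $\sigma_T=d$, $\sigma_\varepsilon$ fixed, and $\sup|m-1|=O(d^{-1/2})$. Then Proposition \ref{examples}(a) gives $\eta=O(d^{-1/4}\log^4d+\mathcal E\log d)$, uniformly over all distributions on the sphere of radius $\sqrt d$. In cases (b) and (c), the contribution of the risk to $\eta$ tends to zero once $D\gg\LL^{13}$ or $d\gg(k+\LL)\LL^{12}$. For discrete data, the remaining noise can be removed by rounding.

\begin{corollary}\label{cube}
Let $\alpha=1$, $0<c\le1/4$, $\sigma_T=d$, $\sigma_\varepsilon^2=1/(12\log d)$ and $1-\varrho\le Kd^{-1/2}$. Let $\lambda\ge1$ and $\sigma_0$ be as in Proposition \ref{timechange}, and let $s_\theta$ be as in Assumption \ref{A1}. Run \eqref{ALD} from $N(0,\sigma_T^2I)$ and stop as in Theorem \ref{main}(ii). Then for every distribution $\mud$ on $\{-1,1\}^d$, $d\ge2$,
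\[
\TV\big(\operatorname{Law}(\operatorname{sign}X_{v_+-S}),\ \mud\big)\le C(c,K)\big(d^{-1/4}\log^4d+\mathcal E\log d\big).
\]
\end{corollary}
\begin{proof}
We may assume that $d$ is large. Propositions \ref{examples}(a) and \ref{timechange} give $\delta\le Cd^{-1/2}\log d$. Since $S\le ev_-$, we have $\PP(\operatorname{sign}(Y+\sqrt SZ)\ne Y)\le d^{1-6/e}\le1/d$. Now apply Theorem \ref{main}(ii).
\end{proof}

\subsection{Identifiability is necessary}
For the converse we use a normalization that includes all data in $[-1,1]^d$.

\begin{assumption}\label{A2}
The parameters $\alpha,\lambda$ are as in Assumption \ref{A1}. We have $|Y|\le\sqrt d$ almost surely, $\sigma_T=d$, $s_\theta=s_*$, $X_0\sim N(0,\sigma_T^2I)$ and $\sup|m-1|\le d^{-1/3}$.
\end{assumption}

\begin{theorem}\label{converse}
Under Assumption \ref{A2}, there is $C=C(\alpha,\lambda,\sigma_\varepsilon)$ such that, for $d\ge C$,
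\[
\Err\le C\big(\Rtot^{1/4}+d^{-1/6}\big)\log^3d,\qquad \Rtot\le C\big(\Err+d^{-1}\big)^{\frac4{3\alpha+24}} .
\]
Hence, for fixed $\alpha,\lambda,\sigma_\varepsilon$ and any sequence of data distributions, $\Err$ decays polynomially in $d$ if and only if $\Rtot$ does.
\end{theorem}
\begin{proof}
The first bound comes from Theorem \ref{main}. For the second, It\^o's formula for $|X_t|^2$ shows that accurate tracking forces the Bayes estimator $\hat v^\beta$ to be nearly unbiased on average. We then use a quantitative form of the classical fact that an unbiased Bayes estimator has zero risk \cite{BG}. The full proof is in Appendix \ref{proofconverse}.
\end{proof}

\begin{remark}
Failure does occur. Let $\mud$ be the equal mixture of $\mu^0$, the point mass at the origin, and $\mu^1$, the uniform law on the sphere of radius $\sqrt d$. Let $p_v^i$ be the corresponding noisy densities, and let $\Sigma=\{v_-+2\le|x|^2/d\le v_-+3\}$. By Newton's shell theorem, the two potentials $\int_0^\infty p_v^i\,dv$ equal the same function $\bar G\ge G$ on $\Sigma$. Let $g_i(x)$ be the part of this integral over $|v+i-|x|^2/d|\le1/4$. Gaussian concentration gives $\int_\Sigma\bar G\to1$ and $\int_\Sigma(\bar G-g_i)\to0$. Therefore
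\[
C\Rtot\ge\int_\Sigma\frac{g_0g_1}{G}\ge\int_\Sigma(g_0+g_1-\bar G)\to1,
\]
and Theorem \ref{converse} shows that $\Err$ stays bounded away from zero. For each component alone, $\Err$ tends to zero. Mixtures of scales also underlie the estimation lower bound of \cite{Shen}.
\end{remark}

\subsection{Comparison with the true score}
With the true score, annealed Langevin dynamics lags behind its ladder, as observed in \cite{JPTM}. At a constant cooling rate, this lag does not disappear.

\begin{proposition}\label{truescore}
Let $\mud=N(0,I_d)$. Fix $0<c\le1/4$ and $\sigma_\varepsilon^2\le c/3$, and choose the other parameters as in Corollary \ref{cube}. As $d\to\infty$, the distance in Theorem \ref{main}(ii) tends to $0$ if \eqref{ALD} is run with the drift $s_*/\sigma_k$. It tends to $1$ if this drift is replaced by the true score $\nabla\log p_{\sigma_k^2}$.
\end{proposition}
\begin{proof}
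Proposition \ref{examples}(a) holds with $\varsigma=O(\sqrt{\log d/d})$, so the first claim follows from Theorem \ref{main}. With the true score, $X_t\sim N(0,w_tI)$ and $\dot w=\lambda(1-w/(1+\sigma_k^2))$. Since $\sigma_k^2\ge c\lambda v_t$, the ratio $y=w/(1+c\lambda v_t)$ satisfies
\[
\dot y\ge\frac{\lambda\,(1-(1-c)y)}{1+c\lambda v_t}.
\]
The right side is positive when $y\le1+c$, and $y_0\to(1+1/\lambda)^2>1+c$. For large $d$ we thus have $w_t\ge1+c$ for all $t$. The target is a mixture of the laws $N(0,(1+S)I)$ with $S\le ec/3<c$. The statistic $|x|^2/d$ therefore separates the two distributions with probability tending to one.
\end{proof}

\section{Conclusion}
Annealed Langevin dynamics with multiplicative noise conditioning produces the right distribution although its model is not the score. The relevant property of the data is identifiability of the noise level, of which low intrinsic dimension is one special case. The multiplicative form also absorbs the lag of the sampler, and so permits a cooling rate independent of the dimension.

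The results have several limitations. As in \cite{Kim}, time is continuous. Our sampler starts from a Gaussian, with a ladder that begins a constant factor below $\sigma_T$. Total variation bounds require the randomized stopping time, and the converse concerns tracking over the whole range of noise levels rather than the final sample alone. The bounds are meant for large $d$, and we do not claim that the exponents are optimal. In particular, for $\alpha=2$ and bounded intrinsic dimension, \cite{KPCS} obtain a better rate and also treat discretization.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas concerning $\pi_x$}
For $v\in[v_-,v_+]$ and $x\in\R^d$, write
\[
N=N_v(x)=\int\Theta(v'/v)\,\pi_x(dv'),\qquad M(j)=v^ju_j(x).
\]
Then $\mathcal R(v)=\int N_vp_v$. With $\delta$ as in Theorem \ref{main}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Nbounds}
\iint N_v\,p_v\,dx\frac{dv}v\le\Lambda\delta^2,\qquad \iint\sqrt{N_v}\,p_v\,dx\frac{dv}v\le\Lambda\delta,\qquad \int N_{v_+}p_+\le\delta^2 .
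\end{equation}

\begin{lemma}\label{monomial}
Let $\Pi=\prod_iM(j_i)^{a_i}$, where $0<j_i\le q$, $a_i\in\R$ and $\sum_i|a_i|j_i\le q/2$. Then $|\Pi-1|\le\sqrt N$ and $|\log\Pi|\le\sqrt N$. For $j\in\{\beta,2\beta\}$, this applies to
\[
(\hat v/v)^{\pm1},\qquad u_{2\beta}/u_\beta^2,\qquad M(j)^{\pm1},\qquad M(1),\qquad M(j+1)/M(j).
\]
Moreover, $M(j+1)/M(j)-M(1)\le2N$.
\end{lemma}
\begin{proof}
Let $z=v'/v$ with $v'\sim\pi_x$, and let $y=\max\{\E z^q,\E z^{-q}\}$. Since $\E z^q\,\E z^{-q}\ge1$, we have $y\ge1$ and $y+1/y\le2+N$. Jensen's inequality gives $y^{-j/q}\le M(j)\le y^{j/q}$ for $0<j\le q$, so $y^{-1/2}\le\Pi\le y^{1/2}$. Both bounds follow from $y^{1/2}-y^{-1/2}\le\sqrt N$. In the listed cases, $\sum_i|a_i|j_i\le\max\{3,2\alpha+1\}\le q/2$.

The last quantity is at most $2\sqrt N$, which suffices if $N\ge1$. It also equals $\operatorname{Cov}(z^{-j},z^{-1})/M(j)$. If $N\le1$, then $1/M(j)\le2$. The covariance is at most $N$, because $(z^{-i}-1)^2\le\Theta(z)$ for $0\le i\le q/2$.
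\end{proof}

\begin{lemma}\label{chisquare}
For every $v\in[v_-,v_+]$ we have $\int p_v^2/G\le5\sqrt d/v$.
\end{lemma}
\begin{proof}
Choose an interval $I\subset[v_-,v_+]$ of length $v/(4\sqrt d)$ having $v$ as an endpoint. Then $p_v^2/G\le|I|^{-2}\int_Ip_v^2/p_{v'}\,dv'$. Convolution with $\mud$ does not increase the $\chi^2$-divergence. So for $v'\in I$, the formula for centered Gaussians gives
\[
\int\frac{p_v^2}{p_{v'}}\le\big(1-(1-v/v')^2\big)^{-d/2}\le\Big(1-\frac1{9d}\Big)^{-d/2}\le\frac54 .\qedhere
\]
\end{proof}

\begin{lemma}\label{confidence}
Let $\mathcal C(x)\subset[v_-,v_+]$ be a jointly measurable family of sets such that $\PP(v\notin\mathcal C(Y+\sqrt vZ))\le\epsilon_0:=5e^{-(2q+4)\LL}$ for all $v$. Then, for each $v$, the pairs $(x,v')$ with $\{v,v'\}\not\subset\mathcal C(x)$ contribute at most $10/d$ to $\mathcal R(v)$.
\end{lemma}
\begin{proof}
We have $\int\pi_x(\mathcal C(x)^c)G\le\epsilon_0v_+$. By Cauchy--Schwarz and Lemma \ref{chisquare}, it follows that $\int\pi_x(\mathcal C(x)^c)p_v\le(5\sqrt d\,e^\Lambda\epsilon_0)^{1/2}$. Since $\Theta(v'/v)\le e^{q\Lambda}$, the contribution is at most
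\[
e^{q\Lambda}\big(\epsilon_0+(5\sqrt d\,e^\Lambda\epsilon_0)^{1/2}\big)\le10/d.\qedhere
\]
\end{proof}

\subsection{Auxiliary lemma concerning $\hat v$}
Put $b=\nabla\log G$ and $\M\varphi=\Delta\varphi+2b\cdot\nabla\varphi$, so that $G\M\varphi=\Delta(\varphi G)-\varphi\Delta G$. For smooth $\varphi$ and compactly supported Lipschitz $\psi$, integration by parts gives
\begin{equation}\label{ibp}
\int\psi\,(b\cdot\nabla\varphi)\,G=\int(\psi\,\M\varphi+\nabla\psi\cdot\nabla\varphi)\,G .
\end{equation}
We use this identity repeatedly to eliminate the large field $b$. Define
\[
\ell_j=\log u_j,\qquad \Gamma=|\nabla\ell_\beta|+|\nabla\ell_{2\beta}|,\qquad W=\log(\hat v/v_-)\in[0,\Lambda],\qquad \zeta=\ell_{2\beta}-2\ell_\beta\ge0 .
\]

We write $C'$ for finite constants that may depend on all data of the problem. They serve only to justify limits. Fix a smooth cutoff $0\le\theta_R\le1$ that equals one on $\{|x|\le R\}$ and vanishes on $\{|x|\ge2R\}$, with $|\nabla\theta_R|\le C'/R$ and $|\Delta\theta_R|\le C'/R^2$. Jensen's inequality for the law of $Y$ given $Y+\sqrt vZ=x$ yields
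\[
\frac{\E[\,|x-Y|^2\mid x]}{2v}\le-\log\E\, e^{-|x-Y|^2/(2v)}\le C'(1+|x|^2).
\]
Hence $|\nabla p_v|\le C'(1+|x|)p_v$ uniformly in $v$, and
\begin{equation}\label{growth}
|b|+\Gamma+|s_*|\le C'(1+|x|),\qquad |\log G|\le C'(1+|x|^2).
\end{equation}

\begin{lemma}\label{clock}
Suppose that $\delta\le1$. There are a constant $C=C(\alpha)$ and a continuous function $r\ge\Gamma^2$ such that
\begin{equation}\label{pointwise}
|\M W+2/\hat v|+|\M\zeta|\le Cr,\qquad |b|^2/d\le1/\hat v+r,
\end{equation}
and
\begin{equation}\label{integrals}
\int\frac G{\hat v}\le2\Lambda,\qquad \int\Gamma^2G\le C\Lambda\delta^2,\qquad \int rG\le C\Lambda\delta,\qquad \int Wp_-\le C\Lambda\delta .
\end{equation}
\end{lemma}
\begin{proof}
The first bound in \eqref{integrals} follows from $v/\hat v\le1+\sqrt{N_v}$ and \eqref{Nbounds}.

Let $j\in\{\beta,2\beta\}$ and $y_\pm=v_\pm^{-j}/u_j$. The heat equation gives
$\Delta(u_jG)=2ju_{j+1}G+2v_+^{-j}p_+-2v_-^{-j}p_-$. Together with \eqref{poisson}, this implies
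\begin{equation}\label{Mell}
G\M\ell_j=2j\frac{u_{j+1}}{u_j}G-|\nabla\ell_j|^2G+2(y_+-1)p_+-2(y_--1)p_- .
\end{equation}
All terms are integrable by \eqref{growth}. Since $\ell_j$ is bounded, testing against $\theta_R$ shows that $\int\Delta(\ell_jG)=0$. Therefore
\[
\int G\M\ell_j=-\int\ell_j\Delta G=2j\Lambda+2\int p_+\log y_+-2\int p_-\log y_- .
\]
Write $\Xi(y)=y-1-\log y\ge0$ and note that $\Lambda=\int u_1G$. Integrating \eqref{Mell}, we obtain the identity
\begin{equation}\label{caccioppoli}
\int|\nabla\ell_j|^2G+2\int\Xi(y_-)p_-=2j\int\Big(\frac{u_{j+1}}{u_j}-u_1\Big)G+2\int\Xi(y_+)p_+ .
\end{equation}
By Lemma \ref{monomial}, $u_{j+1}/u_j-u_1\le2N_v/v$ for every $v$, and $\Xi(y_+)\le(y_+-1)(1-1/y_+)\le N_{v_+}$. By \eqref{Nbounds}, the right side of \eqref{caccioppoli} is thus at most $C\Lambda\delta^2$. This proves the second bound in \eqref{integrals}.

Since $0\le y_--1\le C(\Xi(y_-)^{1/2}+\Xi(y_-))$, the same identity gives $\int(y_--1)p_-\le C\Lambda\delta$. For $j=2\beta$ we have $\beta W\le\log y_-\le y_--1$, which proves the fourth bound.

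Finally, set
\[
r=\sum_{j\in\{\beta,2\beta\}}|\M\ell_j-2j/\hat v|+\big(|b|^2/d-1/\hat v\big)^++\Gamma^2 .
\]
Then \eqref{pointwise} holds, because $W=(\ell_\beta-\ell_{2\beta})/\beta-\log v_-$. Lemma \ref{monomial} gives $|u_{j+1}/u_j-1/\hat v|\le2\sqrt{N_v}/v$ and $|y_+-1|\le\sqrt{N_{v_+}}$. By \eqref{Mell} and the bounds above, the sum over $j$ has $G$-integral at most $C\Lambda\delta$. Next, $b(x)$ is the conditional mean of $-Z/\sqrt v$ given $Y+\sqrt vZ=x$, when $v$ is uniform. Jensen's inequality gives
\[
\int\Big(\frac{|b|^2}d-\frac1{\hat v}\Big)^+G\le\int\E\bigg[\Big|\frac{|Z|^2}d-1\Big|+\Big|1-\frac v{\hat v(Y+\sqrt vZ)}\Big|\bigg]\frac{dv}v\le C\Lambda\delta,
\]
where we used $\delta\ge d^{-1/2}$. This proves the third bound.
\end{proof}

\subsection{Proof of Proposition \ref{examples}}\label{proofexamples}
We use the Gaussian tail bound and the inequality
\[
\PP\big(|\chi_n^2/n-1|>2\sqrt{s/n}+2s/n\big)\le2e^{-s}
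\]
of \cite{LM}. In each case we find $\tilde v(x)$ such that, for every $v$, we have $|\tilde v(Y+\sqrt vZ)/v-1|\le C\varsigma$ outside an event of probability $5e^{-(2q+4)\LL}$.

In case (a), take $\tilde v=|x|^2/d-1$, and use
\[
\tilde v-v=(|Y|^2/d-1)+2\sqrt v\,Y\cdot Z/d+v(|Z|^2/d-1).
\]
In case (b), let $\tilde v$ be the squared distance to the subspace divided by $D$. Then $D\tilde v/v\sim\chi_D^2$.

In case (c), let $\tilde v$ be the squared distance to the set of centers divided by $d$. This distance is at most $\sqrt v\,(|Z|+\varsigma\sqrt d)$. Given $Y$, the distance to a fixed center $y$ is at least $\sqrt v\,|Z^\perp|$, where $Z^\perp$ is the projection of $Z$ onto a hyperplane orthogonal to $Y-y$. Since $|Z^\perp|^2\sim\chi^2_{d-1}$, a union bound with $s=k+(2q+4)\LL$ gives the lower estimate.

Now let $\mathcal C(x)=\{v:|\tilde v(x)/v-1|\le C\varsigma\}$. For small $\varsigma$, any $v,v'\in\mathcal C(x)$ satisfy $\Theta(v'/v)\le C\varsigma^2$. Lemma \ref{confidence} gives $\mathcal R(v)\le C\varsigma^2+10/d\le C\varsigma^2$. \qed

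\subsection{Proof of Theorem \ref{main}}\label{proofmain}
In this subsection, constants $C$ depend only on $\alpha$ and $\lambda$.\\

$\bullet$ Step 0: Reductions.

Replacing the initial law by $p_+$ changes the law of the path by at most $\TV(\operatorname{Law}X_0,p_+)$, so we assume $X_0\sim p_+$. We divide space by $\sigma_T$ and time by $\sigma_T^2$, and replace $s_\theta$ by $\sigma_T^{1-\alpha}s_\theta(\sigma_T\,\cdot)$. This leaves $\delta$, $\mathcal E$ and $\Lambda$ unchanged. Thus we assume $v_+=1$, so that $t_*=\int G\le1$. Since $\Err\le2\Lambda$ always holds, we may also assume that $\LL^2\sqrt\delta+\mathcal E$ is smaller than a suitable constant depending on $\alpha,\lambda$.

Finally, we may assume that $m$ is smooth and $s_\theta\in C_c^\infty$. Indeed, replacing $s_\theta$ by $\theta_Rs_\theta$ changes the path law and $\mathcal E$ by amounts that vanish as $R\to\infty$, because $X$ does not explode and $s_\theta\in L^2(G)$. We then mollify $\theta_Rs_\theta$ and $m$, preserving $|m-1|\le\delta$. By Girsanov's theorem, the path law changes arbitrarily little in total variation.\\

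$\bullet$ Step 1: Construction of a killed process.

Put
\begin{gather*}
\xi=\log\frac{\hat v(x)}{v_t},\qquad \gamma=(1+\lambda)m(t)e^{\beta\xi}-\lambda,\qquad \epsilon_\theta=u_{2\beta}^{1/2}|s_\theta-s_*|,\\
E=(\lambda+\gamma)\big(\nabla\ell_\beta+\hat v^{-\beta}(s_\theta-s_*)\big).
\end{gather*}
By \eqref{sstar}, we have $\int\epsilon_\theta^2G=\mathcal E^2$, and the drift of \eqref{SDE} is $a=\frac12((\lambda+\gamma)b+E)$. Define the tube
\[
\mathcal T=\{(t,x):\xi^2+\zeta^2\le\delta\}.
\]
Note that $\xi-W$ depends only on $t$, and that $\hat v^{-2\beta}=u_{2\beta}e^\zeta$. Using \eqref{pointwise}, we find that on $\mathcal T$,
\begin{equation}\label{tube}
|\gamma-1|+|\hat v/v_t-1|\le C\sqrt\delta\le\tfrac12,\quad |\nabla\gamma|\le C\Gamma,\quad |E|\le C(\Gamma+\epsilon_\theta),\quad |\M\gamma|\le C(v_t^{-1}+r).
\end{equation}
Consider the continuous function
\[
Q=\Big(-\gamma\frac{\Delta G}G-\M\gamma\Big)^++\frac{|E-\nabla\gamma|^2}{2\lambda}+\frac{|a|^2}d+r+\epsilon_\theta^2 .
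\]
By \eqref{poisson}, \eqref{pointwise} and \eqref{tube}, there is $C_0=C_0(\alpha,\lambda)$ such that $Q\le C_0(v_t^{-1}+r+\epsilon_\theta^2+p_-/G)$ on $\mathcal T$. Choose a smooth function $\kappa(t,x)$ with $0\le\kappa-(Q-C_0/v_t)^+\le\delta$. Then
\begin{equation}\label{kappa}
\kappa\le C(r+\epsilon_\theta^2+p_-/G+\delta)\quad\text{on }\mathcal T.
\end{equation}

Let $\rho_t$ be the density of $X_t$ killed at rate $\kappa$, defined by
\[
\int\varphi\rho_t=\E\Big[\varphi(X_t)\exp\Big(-\int_0^t\kappa(s,X_s)\,ds\Big)\Big].
\]
It is dominated by the law of $X_t$, so it is bounded and has bounded second moments. It solves $\partial_t\rho=\frac\lambda2\Delta\rho-\Div(a\rho)-\kappa\rho$ with $\rho_0=p_+$, and it is smooth by parabolic regularity. The total killed mass $\iint\kappa\rho\,dx\,dt$ is at most one. Hence
\begin{equation}\label{Qbound}
\iint Q\rho\,dx\,dt\le1+C_0\Lambda\le C\Lambda .
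\end{equation}
The ratio $f=\rho/G$ satisfies
\begin{equation}\label{FP}
2G\partial_tf=\Div\big(G(\lambda\nabla f-\gamma fb-fE)\big)-2\kappa fG .
\end{equation}

$\bullet$ Step 2: We have
\begin{equation}\label{fisher}
\mathcal I:=\iint\frac{|\nabla f|^2}{1+f}\,G\,dx\,dt\le C\LL .
\end{equation}
{\it Proof of Step 2.} Let $\Phi(f)=(1+f)\log(1+f)-f$ and $P(f)=f-\log(1+f)$. Then $\Phi\ge0$, $\Phi'\ge0$, $P'=f\Phi''$ and $0\le P\le f$. Test \eqref{FP} with $\Phi'(f)$ and discard the killing term:
\[
2\frac d{dt}\int\Phi(f)G+\lambda\int\frac{|\nabla f|^2}{1+f}G\le\int(\gamma b+E)\cdot\nabla P(f)\,G .
\]
Integrating by parts and using \eqref{ibp}, the right side equals
\[
\int P(f)\big(-\gamma\Delta G-G\M\gamma\big)+\int(E-\nabla\gamma)\cdot\frac{f\nabla f}{1+f}\,G\ \le\ \int Q\rho+\frac\lambda2\int\frac{|\nabla f|^2}{1+f}G .
\]
To justify this computation, use the test function $\theta_R\Phi'(f)$. The additional terms are
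\[
\int\Big[\lambda\Phi(f)(\Delta\theta_R+b\cdot\nabla\theta_R)+\big(f\Phi'(f)(\gamma b+E)-P(f)(\gamma b+\nabla\gamma)\big)\cdot\nabla\theta_R\Big]G .
\]
By \eqref{growth} and the boundedness of $\rho$, they are at most $C'\int_{|x|\ge R}(1+|x|^2)\rho_t$ in absolute value. Their time integral therefore vanishes as $R\to\infty$.

By Jensen's inequality and Lemma \ref{chisquare},
\[
\int\Phi(f_0)G\le\int p_+\log(1+p_+/G)\le\log(1+5\sqrt d).
\]
Integrating in time and using \eqref{Qbound} proves \eqref{fisher}.\\

$\bullet$ Step 3: An elliptic equation for the weighted occupation density.

Fix a smooth nonincreasing function $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put
\[
n=\lceil2\log_2(1/\delta)\rceil+2\le C\LL,\qquad \chi=\vartheta\Big(\frac{\xi^2+\zeta^2}\delta\Big)^n,\qquad \bar\chi=(\chi+\delta^2)\mathbf 1_{\mathcal T}.
\]
For $z\in[0,1]$ we have $z^{n-2}\le4z^n+\delta^2$, as one sees by distinguishing $z\ge\frac12$ from $z<\frac12$. Writing $\partial$ for derivatives in the variables $(\xi,\zeta)$, we get
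\begin{equation}\label{chi}
|\partial\chi|\le\frac{Cn}{\sqrt\delta}\bar\chi,\qquad |\partial\chi|^2\le\frac{Cn^2}\delta\chi\bar\chi,\qquad|\partial^2\chi|\le\frac{Cn^2}\delta\bar\chi,\qquad \xi\,\partial_\xi\chi\le0 .
\end{equation}
Also $|\nabla\chi|\le C\Gamma|\partial\chi|$. Define the following smooth functions of $x$:
\begin{align*}
H&=\int_0^{t_*}\gamma\chi f\,dt\ \ge0,\\
V&=\int_0^{t_*}\big[\chi f(E+\lambda\nabla\gamma)+(1+\lambda)\gamma f\nabla\chi+\lambda(\gamma-1)\chi\nabla f\big]dt,\\
U&=\int_0^{t_*}\big[(2\partial_t\chi+\gamma\M\chi)f+f(E+\nabla\gamma)\cdot\nabla\chi+(\gamma-\lambda)\nabla f\cdot\nabla\chi-2\kappa\chi f\big]dt .
\end{align*}
We claim that
\begin{equation}\label{elliptic}
\Div\big(H\nabla G-\lambda G\nabla H+GV\big)=UG+2\chi_0p_+-2\chi_{t_*}\rho_{t_*},
\end{equation}
where $\chi_t=\chi(t,\cdot)$. To see this, let $\psi\in C_c^\infty(\R^d)$ and test \eqref{FP} with $\varphi=\chi\psi$:
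\[
2\int\psi(\chi_{t_*}\rho_{t_*}-\chi_0p_+)=\iint\Big[\big(2\partial_t\varphi+(\gamma b+E)\cdot\nabla\varphi-2\kappa\varphi\big)f-\lambda\nabla\varphi\cdot\nabla f\Big]G\,dx\,dt .
\]
By \eqref{ibp}, the term $\psi\gamma f\,b\cdot\nabla\chi$ may be replaced by $\psi\gamma f\M\chi+\nabla(\psi\gamma f)\cdot\nabla\chi$. After integration in $t$, the coefficient of $\psi G$ is $U$. The coefficient of $G\nabla\psi$ is
\[
Hb+\int_0^{t_*}\big[\chi fE+\gamma f\nabla\chi-\lambda\chi\nabla f\big]dt=Hb-\lambda\nabla H+V .
\]
This proves \eqref{elliptic}.\\

$\bullet$ Step 4: On the set $\Omega=\{H<1\}$ we have
\begin{equation}\label{errors}
\int_\Omega|V|^2G\le C(\mathcal E^2+\LL^3\delta),\qquad \int_\Omega|\nabla H|^2G\le C\LL,\qquad \int_\Omega WU^-G\le C\eta .
\end{equation}
{\it Proof of Step 4.} Since $\gamma\ge\frac12$ on $\mathcal T$ and $t_*\le1$,
\begin{equation}\label{occupation}
\int_0^{t_*}\chi f\,dt\le2,\qquad \int_0^{t_*}\chi(1+f)\,dt\le3\qquad\text{on }\Omega .
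\end{equation}
For a function $w=w(x)\ge0$, it follows that
\[
\mathcal A[w]:=\int_\Omega\int_0^{t_*}w\,\bar\chi\,(1+f)\,G\,dt\,dx\le4\int wG+\delta^2\iint_{\mathcal T}w\rho\,dx\,dt .
\]
By \eqref{integrals}, \eqref{tube} and \eqref{Qbound}, we obtain
\begin{equation}\label{Abounds}
\mathcal A[1/\hat v]\le C\Lambda,\quad \mathcal A[r]\le C\Lambda\delta,\quad \mathcal A[\Gamma^2]\le C\Lambda\delta^2,\quad \mathcal A[\epsilon_\theta^2]\le C(\mathcal E^2+\Lambda\delta^2).
\end{equation}

Apply Cauchy--Schwarz in $t$ to each term of $V$, with the weight $\chi(1+f)$. Using \eqref{tube}, \eqref{chi} and \eqref{occupation}, we get
\[
\int_\Omega|V|^2G\le C\Big(\mathcal A[\epsilon_\theta^2]+\frac{n^2}\delta\mathcal A[\Gamma^2]+\delta\,\mathcal I\Big)\le C(\mathcal E^2+\LL^3\delta).
\]
In the same way, $\int_\Omega|\nabla H|^2G\le C(n^2\delta^{-1}\mathcal A[\Gamma^2]+\mathcal I)\le C\LL$.

We turn to the four terms of $U$. Since $\partial_t\xi=e^\xi/\hat v$, the chain rule, \eqref{pointwise} and \eqref{chi} give
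\[
2\partial_t\chi+\gamma\M\chi\ge\frac2{\hat v}(e^\xi-\gamma)\,\partial_\xi\chi-C\bar\chi\Big(\frac{nr}{\sqrt\delta}+\frac{n^2\Gamma^2}\delta\Big).
\]
On $\mathcal T$, Taylor expansion gives $e^\xi-\gamma=-((1+\lambda)\beta-1)\xi+O(\delta)$. By Assumption \ref{A1}, $(1+\lambda)\beta\ge1$. Since $\xi\,\partial_\xi\chi\le0$, we conclude that
\[
(e^\xi-\gamma)\,\partial_\xi\chi\ge-Cn\sqrt\delta\,\bar\chi .
\]
The first three terms of $U$ therefore contribute to $\int_\Omega U^-G$ at most, respectively,
\begin{gather*}
C\Big(n\sqrt\delta\,\mathcal A[1/\hat v]+\frac n{\sqrt\delta}\mathcal A[r]+\frac{n^2}\delta\mathcal A[\Gamma^2]\Big),\\
\frac{Cn}{\sqrt\delta}\,\mathcal A[\Gamma^2]^{1/2}\mathcal A[\Gamma^2+\epsilon_\theta^2]^{1/2},\qquad\text{and}\qquad \frac{Cn}{\sqrt\delta}\,\mathcal A[\Gamma^2]^{1/2}\,\mathcal I^{1/2}.
\end{gather*}
By \eqref{fisher} and \eqref{Abounds}, each is at most $C\LL^2\sqrt\delta$. Inserting the weight $W\le\Lambda$ gives at most $C\eta$. For the last term, \eqref{kappa}, \eqref{occupation} and \eqref{integrals} give
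\[
\int_\Omega W\int_0^{t_*}\kappa\chi f\,dt\;G\le C\Lambda\int(r+\epsilon_\theta^2+\delta)G+C\int Wp_-\le C\Lambda(\Lambda\delta+\mathcal E^2)\le C\eta .
\]

$\bullet$ Step 5: We have
\begin{equation}\label{lower}
\int(1-H)^+\frac G{\hat v}\le C\eta .
\end{equation}
{\it Proof of Step 5.} Let $\omega=\mathcal E+\LL^{3/2}\sqrt\delta$, so that $\Lambda\omega\le\eta$. For $z\ge0$ put $\Psi(z)=y^2/(\omega+y)$, where $y=(1-z)^+$. This convex $C^{1,1}$ function vanishes on $[1,\infty)$ and satisfies
\[
y-\omega\le\Psi\le y,\qquad -1\le\Psi'\le0,\qquad 0\le\Psi''\le2/\omega .
\]
Below, $\Psi$, $\Psi'$ and $\Psi''$ are evaluated at $H$. We test \eqref{elliptic} with $W\Psi'$. Integration by parts and \eqref{ibp} give
\[
\int W\Psi'\Div(H\nabla G)=-\int\Psi\,\M W\,G-\int\Psi'\,\nabla H\cdot\nabla W\,G+\int W(H\Psi'-\Psi)\Delta G .
\]
Inserting \eqref{poisson}, we arrive at
\begin{equation}\label{energy}
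-\int\Psi\,\M W\,G+\lambda\int W\Psi''|\nabla H|^2G=\mathcal J_1+\dots+\mathcal J_6,
\end{equation}
where
\begin{align*}
\mathcal J_1&=\int W\Psi''\,V\cdot\nabla H\,G, &\mathcal J_2&=\int\Psi'\,\big(V+(1-\lambda)\nabla H\big)\cdot\nabla W\,G,\\
\mathcal J_3&=\int W\Psi'\,UG, &\mathcal J_4&=2\int W\big(\Psi+(\chi_0-H)\Psi'\big)p_+,\\
\mathcal J_5&=-2\int W(\Psi-H\Psi')p_-, &\mathcal J_6&=-2\int W\Psi'\chi_{t_*}\rho_{t_*}.
\end{align*}
Strictly speaking, we use $\theta_RW$ in place of $W$ here and in the estimates below, and let $R\to\infty$ at the end. This is legitimate because $0\le\theta_RW\le W$, and because \eqref{growth} gives
\[
|\M(\theta_RW)-\theta_R\M W|+|\nabla(\theta_RW)-\theta_R\nabla W|\le C'\mathbf 1_{\{|x|\ge R\}}.
\]

By Young's inequality and \eqref{errors},
\[
\mathcal J_1-\lambda\int W\Psi''|\nabla H|^2G\le\frac{\Lambda}{2\lambda\omega}\int_\Omega|V|^2G\le C\Lambda\omega .
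\]
By \eqref{errors} and \eqref{integrals}, $\mathcal J_2\le C\LL\delta$ and $\mathcal J_3\le C\eta$.

Convexity gives $\Psi+(\chi_0-H)\Psi'\le\Psi(\chi_0)\le1-\chi_0$. At $t=0$, Lemma \ref{monomial} gives $\xi^2+\zeta^2\le2N_{v_+}$, so $1-\chi_0\le4N_{v_+}/\delta$. Hence $\mathcal J_4\le8\Lambda\delta$.

Next, $\mathcal J_5\le0$. Finally, $W=\xi\le\sqrt\delta$ on the support of $\chi_{t_*}$, so $\mathcal J_6\le2\sqrt\delta$.

Since $-\M W\ge2/\hat v-Cr$ and $0\le\Psi\le1$, identity \eqref{energy} now yields $\int\Psi G/\hat v\le C\eta$. Adding $\omega\int G/\hat v\le2\Lambda\omega$ proves \eqref{lower}.\\

$\bullet$ Step 6: Statements (i) and (ii) hold.\\
{\it Proof of Step 6.} Let $\phi:\R\to[0,1]$ be $1$-Lipschitz, and write $\hat\phi=\phi(\log\hat v)$. On $\mathcal T$ we have $\phi(\log v_t)/v_t\ge\gamma(\hat\phi-C\sqrt\delta)^+/\hat v$. Therefore
\[
\int_0^{t_*}\phi(\log v_t)\rho_t\frac{dt}{v_t}\ge(\hat\phi-C\sqrt\delta)^+\frac{HG}{\hat v}\ge\big(\hat\phi-C\sqrt\delta-(1-H)^+\big)\frac G{\hat v}.
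\]
On the other hand, Lemma \ref{monomial} gives $|\phi(\log v)-\hat\phi\,v/\hat v|\le2\sqrt{N_v}$, and so
\[
\int\phi(\log v)p_v\frac{dv}v\le\hat\phi\,\frac G{\hat v}+2\int\sqrt{N_v}\,p_v\frac{dv}v .
\]
We subtract and use \eqref{Nbounds}, \eqref{integrals} and \eqref{lower}:
\begin{equation}\label{onesided}
\int\Big(\int_0^{t_*}\phi(\log v_t)(p_{v_t}-\rho_t)\frac{dt}{v_t}\Big)^+dx\le C\eta .
\end{equation}
This remains true if $\rho_t$ is replaced by the larger measure $\nu_{v_t}$. The signed measure so obtained has total mass zero, so its norm is twice the mass of its positive part. This proves (i). For (ii), take $\phi(\log v)=(1-\log(v/v_-))^+$ for $v\ge v_-$.\\

$\bullet$ Step 7: Statement (iii) holds.\\
{\it Proof of Step 7.} The last choice of $\phi$ charges only times $t\ge t'$, and the mass of $\rho_t$ is nonincreasing. Hence \eqref{onesided} gives $\int\rho_{t'}\ge1-C\eta$. By the definition of $\rho$, it follows that $\int_0^{t'}\kappa(t,X_t)\,dt\le1$ outside an event of probability $C\eta$.

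Let $I=\{t:ev_-\le v_t\le e^2v_-\}$, an interval with right endpoint $t'$. Since $|a|^2/d\le\kappa+C_0/v_t$, outside the exceptional event we have $\int_I|a(t,X_t)|^2dt\le Cd$. Consequently $\int_I|a(t,X_t)|\,dt\le C\sigma_\varepsilon\sqrt d$.

Let $S'$ be independent of everything else, with $\log(S'/v_-)$ having the symmetric triangular density on $[1,2]$. The Brownian increment between the times $v_+-S'$ and $t'$ has norm at most $C\sigma_\varepsilon\sqrt d$ outside an event of probability $C/d\le C\eta$. The same holds for $\sqrt{S'}Z$. By (i), $X_{v_+-S'}$ can be coupled with $Y+\sqrt{S'}Z$ so that they differ with probability at most $C\eta$. Gluing this coupling to the path of $X$ proves (iii). \qed

\subsection{Proof of Theorem \ref{converse}}\label{proofconverse}
Here constants may depend on $\alpha,\lambda,\sigma_\varepsilon$, and $d$ is large. We have $v_+=d^2$ and $\LL\le C\log d$. Write $\E_v$ for integration against $p_v$, and put
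\[
z=|x|^2/d,\qquad h=\hat v^\beta,\qquad k=-x\cdot s_*(x)/d,\qquad \varsigma=d^{-1/3}.
\]

$\bullet$ Step 1: The first inequality of the theorem holds.\\
{\it Proof of Step 1.} Let $\mathcal C(x)=\{v:(1-\varsigma)v\le z\le(1+\varsigma)(v+1)\}$. For $x=Y+\sqrt vZ$ we have
\[
\Big|\frac z{v+|Y|^2/d}-1\Big|\le\frac{|g|}{\sqrt d}+\Big|\frac{|Z|^2}d-1\Big|
\]
with a standard normal variable $g$. Thus $\PP(v\notin\mathcal C(x))\le4\exp(-d^{1/3}/C)$, and Lemma \ref{confidence} applies. If $v,v'\in\mathcal C(x)$, then $v'/v\le(1+C\varsigma)(1+1/v)$, and likewise with $v,v'$ exchanged. Hence $v'/v$ is bounded above and below, and
\begin{equation}\label{crude}
\Theta(v'/v)\le C\log^2(v'/v)\le C(\varsigma^2+v^{-2}).
\end{equation}
In particular, $\mathcal R(v_+)\le C\varsigma^2$ and $\Rtot\le C$. It follows that $\delta\le C(\Rtot^{1/2}+d^{-1/3})$. Since $\TV(\operatorname{Law}X_0,p_+)\le d^{-1/2}$, Theorem \ref{main}(i) gives the claim.\\

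For the second inequality, put $\epsilon=(\Err+1/d)^{1/3}$. As $\Rtot\le C$, we may assume $\epsilon\le1$. Let $A=(4+v_-)\epsilon^{-1/(\beta+4)}$, and note that $A\le Cd^{1/12}$. Choose a smooth function $\varpi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,A]$ and $0$ on $[2A,\infty)$, with $|\varpi'|\le2/A$. Since $hu_\beta=h^2u_{2\beta}$ pointwise,
\begin{equation}\label{J}
J:=\int\E_v\big[\varpi(z)(1-v^{-\beta}h)^2\big]dv=\int\E_v\big[\varpi(z)(1-v^{-\beta}h)\big]dv .
\end{equation}
If $z\le2A$ and $|y|\le\sqrt d$, then $|x-y|^2\le6Ad$. Therefore
\begin{equation}\label{far}
\E_v\mathbf 1_{\{z\le2A\}}\le\PP(|Z|^2\le d/4)\le e^{-d/C}\qquad\text{for }v\ge24A .
\end{equation}

$\bullet$ Step 2: On $\{z\le2A\}$ we have $h\le CA^\beta$ and $|k|\le CA^{\beta+1}$. Moreover,
\begin{equation}\label{kh}
\int\E_v\big[\varpi(z)v^{-\beta}|k-h|\big]dv\le CA^{\beta+1}d^{-1/2}.
\end{equation}
{\it Proof of Step 2.} The number $h(x)$ is an average, over $y$ in the support of $\mud$, of the means of $v^\beta$ under the densities proportional to
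\[
w_y(v)=v^{-2\beta-d/2}e^{-|x-y|^2/(2v)}\mathbf 1_{[v_-,v_+]}(v).
\]
For $d\ge8$, the function $v^{2\beta+2}w_y(v)$ is nonincreasing on $[A',\infty)$, where $A'=12A+v_-$. Conditioned on $v\ge A'$, such a law is therefore stochastically dominated by the density proportional to $v^{-2\beta-2}$ on $[A',\infty)$. This gives $h\le2A'^\beta$.

Next, $s_*=h\nabla\log(u_\beta G)$, and $\nabla\log(u_\beta G)$ is an average of vectors $(y-x)/v$. This gives the bound on $k$. The same formula shows that
\[
(k-h)u_\beta G=h\int v^{-\beta}\big(-x\cdot\nabla p_v/d-p_v\big)dv .
\]
The left side of \eqref{kh} equals $\int\varpi(z)|k-h|u_\beta G$, and so it is at most
\[
CA^\beta\int\E\bigg[\mathbf 1_{\{|Y+\sqrt vZ|^2\le2Ad\}}\Big|\frac{Y\cdot Z}{d\sqrt v}+\frac{|Z|^2}d-1\Big|\bigg]dv .
\]
The last factor has $L^2$ norm at most $Cd^{-1/2}$. Cauchy--Schwarz and \eqref{far} now give \eqref{kh}.\\

$\bullet$ Step 3: $J\le CA^{\beta+2}\epsilon$.\\
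{\it Proof of Step 3.} Let $F(z)=\int_0^z\varpi$, so that $0\le F\le2A$. Choose a smooth function $0\le\varphi\le1$ supported in $(v_-,25A)$ and equal to $1$ on $[v_-+\epsilon,24A]$. It can be chosen so that $\varphi'(v)$, $\varphi(v)$ and $v^{-\beta}\varphi(v)$, viewed as functions of $\log v$, have supremum and Lipschitz norms at most $C\epsilon^{-2}$. For a family of laws $\mathsf n=(\mathsf n_v)$, set
\[
\mathcal D(\mathsf n)=\iint\Big[\varphi'(v)F(z)-\varphi(v)\varpi(z)\big(\lambda-(1+\lambda)v^{-\beta}k\big)\Big]\mathsf n_v(dx)\,dv .
\]
Split $\varphi'$ into its positive and negative parts. The definition of $\Err$ and Step 2 then give
\[
|\mathcal D(\nu)-\mathcal D(p)|\le CA^{\beta+1}\epsilon^{-2}\Err\le CA^{\beta+1}\epsilon .
\]
By It\^o's formula,
\[
\frac d{dt}\E F(z(X_t))=\E\Big[\varpi(z)\big(\lambda-(1+\lambda)m\,v_t^{-\beta}k\big)+\frac{2\lambda}dz\varpi'(z)\Big],
\]
where the bracket is evaluated at $X_t$. Multiply by $\varphi(v_t)$ and integrate by parts. Since $|m-1|\le d^{-1/3}\le\epsilon$ and $|z\varpi'(z)|\le4$, we obtain $|\mathcal D(\nu)|\le CA^{\beta+2}\epsilon$.

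The heat equation gives $\frac d{dv}\E_vF(z)=\E_v[\varpi(z)+2z\varpi'(z)/d]$, and hence
\[
\mathcal D(p)=-(1+\lambda)\int\varphi(v)\,\E_v\big[\varpi(z)(1-v^{-\beta}k)\big]dv+O(A/d).
\]
Combining these three estimates with \eqref{kh}, we find
\[
\int\varphi(v)\,\E_v\big[\varpi(z)(1-v^{-\beta}h)\big]dv\le CA^{\beta+2}\epsilon .
\]
By \eqref{far}, the same integral with $1-\varphi$ in place of $\varphi$ is at most $\epsilon+d^2e^{-d/C}$. The claim follows from \eqref{J}.\\

$\bullet$ Step 4: The second inequality of the theorem holds.\\
{\it Proof of Step 4.} We have
\[
\Rtot=\iiint\frac{\Theta(v'/v)}v\,\frac{p_v(x)p_{v'}(x)}{G(x)}\,dx\,dv\,dv' .
\]
By Lemma \ref{confidence}, the region where $\{v,v'\}\not\subset\mathcal C(x)$ contributes at most $10\Lambda/d$. Suppose from now on that $v,v'\in\mathcal C(x)$.

If $z>A$, then $v\ge A/4$. By \eqref{crude}, this region contributes at most $C(\Lambda\varsigma^2+A^{-2})$.

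If $z\le A$, we use
\[
\Theta(v'/v)\le C\big[(1-v^{-\beta}h)^2+(1-v'^{-\beta}h)^2\big].
\]
When both squares are at most $\frac14$, this follows from the first inequality in \eqref{crude}. Otherwise it follows from $\Theta(v'/v)\le C$. Since $1/v\le1/v_-$, symmetry in $v,v'$ shows that this region contributes at most $CJ$.

By Step 3 and the choice of $A$,
\[
\Rtot\le C\big(A^{\beta+2}\epsilon+A^{-2}+d^{-2/3}\log d\big)\le C\epsilon^{2/(\beta+4)}=C\big(\Err+d^{-1}\big)^{\frac4{3\alpha+24}} .
\]
This completes the proof. \qed

\end{document}
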